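# A CURVATURE CONDITION FOR THE EXISTENCE OF SOLUTIONS TO SEMIDEFINITE LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** López, López and Ramírez stated that a semidefinite linear complementarity problem defined by a García #-transformation $L$ is solvable for every $Q$ in the dual cone of its kernel. We show that this fails in every order $n\ge2$, even for interior $Q$, and we prove a replacement. If $L$ is of García's type and $(L^\top-L)(V)$ is strictly complementary to $V$ for each nonzero $V$ in the kernel, then every $Q$ in the dual cone, boundary included, admits a solution of norm $O(\|Q\|)$. When the kernel is a ray, no weaker condition on $V$, $L(V)$ and $L^\top(V)$ suffices. A more general form of the theorem does not assume the #-property, covers block diagonal problems, and contains the Gowda–Pang theorem. For García #-transformations and interior $Q$, we also prove existence under an error bound of exponent above $1/2$ (a sharp threshold), under a second-order condition, and for Z-transformations and diagonal transformations. Finally, we determine the copositive plus transformations on $S^n$ whose problem is solvable on the whole dual cone.

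**Key words:** semidefinite linear complementarity problems, García transformations, asymptotic analysis, noncoercive existence results.

## 1. INTRODUCTION

Let $\mathbb S$ be the space of real symmetric block diagonal matrices with $p$ blocks of fixed sizes, with $\langle X,Y\rangle=\operatorname{tr}(XY)$, and let $K$ be its positive semidefinite cone. Given a linear transformation $L:\mathbb S\to\mathbb S$ and $Q\in\mathbb S$, the *semidefinite linear complementarity problem* asks for $X$ such that

$$X\in K,\qquad Y=L(X)+Q\in K,\qquad \langle X,Y\rangle=0. \tag{SDLCP}$$

The usual SDLCP is the case $p=1$, where $\mathbb S=S^n$. Blocks of size one give the linear complementarity problem (LCP). We write $\mathcal S(L,Q)$ for the solution set. The cone $\mathcal S_0:=\mathcal S(L,0)$ is the *kernel* of the problem, and $\mathcal S_0^+$ is its dual cone.

The transformation $L$ belongs to $\mathbf R_0$ if $\mathcal S_0=\{0\}$. It is of *García's type* if $\mathcal S(L,D)=\{0\}$ for some $D\succ0$, and we then write $L\in\mathbf G(D)$. It is a *#-transformation* if $(L+L^\top)(V)\in K$ for all $V\in\mathcal S_0$. Our starting point is the following result (see also [5]).

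**Theorem 1.1** (Gowda–Pang [7]). *For an LCP with $L\in\mathbf G(D)\cap\#$, the set $\mathcal S(L,Q)$ is nonempty if $Q\in\mathcal S_0^+$, and it is nonempty and compact if $Q\in\operatorname{int}\mathcal S_0^+$.*

The main existence theorem of López, López and Ramírez [12, Theorem 5.1] makes both assertions on $S^n$. They continued this study on symmetric cones in [13]. That theorem cannot be strengthened as it stands, because it is false. The failure of its first assertion is implicit in the work of Gowda and Seidman [8], who showed that every nonpolyhedral closed convex cone carries a feasible but unsolvable copositive plus problem. The second assertion fails as well. For

$$L(X)=\begin{pmatrix}0&X_{22}\\X_{22}&X_{22}-X_{12}\end{pmatrix},\qquad Q=\begin{pmatrix}1&1\\1&0\end{pmatrix},$$

all its hypotheses hold and there is no solution (Lemma 4.4). The proof in [12] rests on Lemma 3.4(c) of that paper, which deduces the orthogonality of two matrices from the supports of their eigenvalue vectors. This overlooks the rotation of eigenvectors.

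To our knowledge, the valid results of this kind on $S^n$ require either the $\mathbf R_0$-property with a nonzero degree, or some form of copositivity; see [4, Chapter 2] and [8, 9, 11]. The same kinds of hypotheses underlie the extensions to weakly homogeneous maps [10, 14]. Solvability for all feasible $Q$ has recently been studied for rank-one multiplicative maps [18].

We measure the effect of the rotation, and obtain four results.

- Theorem 5.1 gives both assertions of Theorem 1.1, with a linear bound on solutions, for García transformations satisfying a curvature condition. On $S^n$, its simplest form replaces $(L+L^\top)(V)\succeq0$ by
$$(L^\top-L)(V)\succeq0,\qquad V+(L^\top-L)(V)\succ0\qquad(V\in\mathcal S_0\setminus\{0\}).\tag{1.1}$$
The general form assumes neither $\mathbf R_0$, nor copositivity, nor #, and it contains Theorem 1.1.
- Theorem 5.2 treats interior $Q$ under any of six conditions. It contains the $\mathbf R_0$ and copositive theorems, and covers several further classes of #-transformations.
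- Theorem 5.5 shows that, for García transformations on $S^n$ whose kernel is a ray, (1.1) is exactly the weakest condition on $(V,L(V),L^\top(V))$ that guarantees solvability. This holds even if only interior $Q$ are considered.
- Theorem 5.8 lists the copositive plus transformations on $S^n$ for which every $Q\in\mathcal S_0^+$ admits a solution. Outside $\mathbf R_0$ they form one explicit family.

Section 2 collects preliminaries and Section 3 proves the asymptotic estimates. Section 4 introduces the classes of transformations that we use. The main results are proved in Section 5.

## 2. PRELIMINARIES

### 2.1. Notation and basic results on matrix analysis

We use the Frobenius norm. The projection onto $K$ is $\Pi$, the Moore–Penrose inverse of $V$ is $V^\dagger$, and $E_{ij}$ are the matrix units. The symbol $\ker$ always denotes a null space. We set

$$\mathcal C:=\{(X,Y)\in K\times K:\langle X,Y\rangle=0\}.$$

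When $X\in\mathcal S(L,Q)$, the letter $Y$ stands for $L(X)+Q$, and similarly for sequences. A matrix $P$ is *strictly complementary* to $V\succeq0$ if $P\succeq0$, $PV=0$ and $V+P\succ0$. For a subspace $R\subseteq\mathbb R^n$, $S^R$ is the space of symmetric matrices with range in $R$, and $X|_R$ is the restriction to $R$ of the quadratic form of $X$.

The following facts are standard. Item (d) follows from [16] and homogeneity, and item (e) from [2, Theorems 2.8.8 and 9.3.2].

**Proposition 2.1.**

**(a):** *If $(X,Y)\in\mathcal C$, then $XY=0$, $X=\Pi(X-Y)$ and $Y=\Pi(Y-X)$. In particular, $X$ and $Y$ inherit any block diagonal pattern of $X-Y$.*

**(b):** *$Q\in\operatorname{int}\mathcal S_0^+$ if and only if $\langle Q,V\rangle>0$ for all $V\in\mathcal S_0\setminus\{0\}$.*

**(c):** *Let $p=1$, let $g$ be invertible, and put $\tilde L(X)=g^\top L(gXg^\top)g$. Then $X\in\mathcal S(\tilde L,g^\top Qg)$ if and only if $gXg^\top\in\mathcal S(L,Q)$.*

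**(d):** *For each square matrix $M$ there is $\kappa$ such that the distance from any vector $x$ to the kernel of its LCP is at most $\kappa\|\min(x,Mx)\|$.*

**(e):** *Let $f$ be a continuous semialgebraic map on a semialgebraic set $A$. If $f$ is injective, then $\dim f(A)=\dim A$. If all its nonempty fibres have dimension at least $d$, then $\dim f(A)\le\dim A-d$.*

### 2.2. Degree and escape directions

The zeros of $\Phi_Q(X):=X-\Pi(X-L(X)-Q)$ form the set $\mathcal S(L,Q)$. When this set is bounded, $\deg(L,Q)$ denotes the Brouwer degree of $\Phi_Q$ on a large ball. We recall the usual homotopy argument [4].

**Lemma 2.2.** *Let $D\succ0$. If $L\in\mathbf G(D)$, then $\deg(L,D)=1$. If the sets $\mathcal S(L,Q')$ are uniformly bounded for $Q'$ in the segment $[Q,D]$, and $\deg(L,D)\ne0$, then $\mathcal S(L,Q)$ is nonempty and compact.*

*Proof.* If $L\in\mathbf G(D)$, the only zero of $\Phi_D$ is $0$, and $\Phi_D$ is the identity near $0$. The second assertion follows from the homotopy invariance of the degree. ∎

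We call $V\ne0$ an *escape direction at $Q$* if there are $Q^k\to Q$, $X^k\in\mathcal S(L,Q^k)$ and $\sigma_k\to+\infty$ with $X^k/\sigma_k\to V$. Since $X^k/\sigma_k\in\mathcal S(L,Q^k/\sigma_k)$, every escape direction lies in $\mathcal S_0$.

## 3. ASYMPTOTIC ANALYSIS

### 3.1. A first-order estimate

For an LCP, a complementary pair $(X,Y)$ close to a complementary pair $(V,U)$ satisfies $\langle Y,V\rangle=0$. For larger blocks this equality must be replaced by an inequality. We write $X^{(i)}$ for the $i$-th block of $X$.

**Definition 3.1.** A matrix $W\in\mathbb S$ *dominates* $(V,U)\in\mathcal C$ if the following holds for each $i$:

- if $V^{(i)}\ne0$, then $W^{(i)}-U^{(i)}$ is strictly complementary to $V^{(i)}$;
- if $V^{(i)}=0$, then $W^{(i)}\succeq0$, or $W^{(i)}+\lambda U^{(i)}\succ0$ for some real $\lambda$.

**Lemma 3.2.** *If $W$ dominates $(V,U)$, then $\langle Y,V\rangle\le\langle X,W\rangle$ for all $(X,Y)\in\mathcal C$ sufficiently close to $(V,U)$.*

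*Proof.* It suffices to treat one block. If $V=0$, we need $\langle X,W\rangle\ge0$. This is clear if $W\succeq0$. Otherwise $W+\lambda Y\succ0$ for $Y$ near $U$, and $\langle X,W\rangle=\langle X,W+\lambda Y\rangle\ge0$. If $V\succ0$, then $W=0$, $X\succ0$ and $Y=0$, so both sides vanish.

In the remaining case, choose an orthonormal basis in which

$$V=A\oplus0,\qquad U=0\oplus B,\qquad W=0\oplus C,\qquad A\succ0,\quad C\succ B\succeq0,$$

and partition $X$ and $Y$ accordingly. Choose $\theta\in(0,1)$ with $B\prec\theta C$. Near $(V,U)$ we have $X_{11}\succeq\theta A$ and $Y_{22}\preceq\theta C$.

Put $T=X_{21}X_{11}^{-1}$. The first block row of $XY=0$ gives $Y_{12}=-T^\top Y_{22}$ and $Y_{11}=T^\top Y_{22}T$. Also $X\succeq0$ gives $X_{22}\succeq TX_{11}T^\top$. Hence

$$\langle Y,V\rangle=\langle Y_{22},TAT^\top\rangle\le\theta\langle C,TAT^\top\rangle\le\langle C,TX_{11}T^\top\rangle\le\langle C,X_{22}\rangle=\langle X,W\rangle.\qquad∎$$

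### 3.2. A second-order estimate

Let $V\in\mathcal S_0$. The limiting normal cone $N(V)$ consists of the limits of $(X^k-V^k)/t_k$, where $X^k\to V$, $t_k>0$, and $V^k$ is a point of $\mathcal S_0$ nearest to $X^k$. Where $\mathcal S_0$ is a smooth manifold, $N(V)$ is its normal space.

We call $H\in N(V)$ *critical at $V$* if it solves the linear equation $H\,L(V)+V\,L(H)=0$. We set

$$\Gamma_V(H):=\langle L(H),H\rangle+\langle(L+L^\top)(V),HV^\dagger H\rangle.$$

The last summand is the curvature term of second-order optimality conditions in semidefinite programming [17].

**Lemma 3.3.** *Let $L\in\#$.*

**(a):** *$\langle L(X),X\rangle\ge-\|L\|\operatorname{dist}(X,\mathcal S_0)^2$ for all $X\in K$.*

**(b):** *Let $X^k\in\mathcal S(L,Q^k)$ converge to $V\in\mathcal S_0$. Suppose that $t_k:=\operatorname{dist}(X^k,\mathcal S_0)>0$ and $\|Q^k\|=O(t_k^2)$. Then there is a nonzero critical $H$ at $V$ such that, along a subsequence,*
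$$\liminf_k t_k^{-2}\langle L(X^k),X^k\rangle\ge\Gamma_V(H).$$

*Proof.* (a): For $V'\in\mathcal S_0$ we have $\langle L(V'),V'\rangle=0$, and hence

$$\langle L(X),X\rangle=\langle(L+L^\top)(V'),X\rangle+\langle L(X-V'),X-V'\rangle.\tag{3.1}$$

The first term on the right is nonnegative. Take $V'$ nearest to $X$.

(b): Write $X^k=V^k+t_kH^k$ with $V^k\in\mathcal S_0$ and $\|H^k\|=1$. Along a subsequence, $H^k\to H\in N(V)$. Since $V^kL(V^k)=0$,

$$0=X^kY^k=t_k\big(H^kL(V^k)+V^kL(H^k)\big)+O(t_k^2),$$

so $H$ is critical.

The matrix $B^k=(L+L^\top)(V^k)$ lies in $K$ and is orthogonal to $V^k$. Thus $B^kX^k=t_kB^kH^k$. With $G=V^\dagger H$ we obtain

$$0\le\big\langle B^k,(I-t_kG)^\top X^k(I-t_kG)\big\rangle=\langle B^k,X^k\rangle-2t_k^2\operatorname{tr}(B^kH^kG)+t_k^2\operatorname{tr}(B^kG^\top X^kG).$$

Both traces tend to $\langle(L+L^\top)(V),HV^\dagger H\rangle$. This number is therefore at most $\liminf_k t_k^{-2}\langle B^k,X^k\rangle$. Now apply (3.1) with $V'=V^k$. ∎

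## 4. ♭-TRANSFORMATIONS AND TAME LINEAR TRANSFORMATIONS

Recall that $L$ is:

- *copositive* if $\langle L(X),X\rangle\ge0$ on $K$, and *monotone* if this holds on $\mathbb S$;
- *copositive plus* if it is copositive and $(L+L^\top)(X)=0$ whenever $X\in K$ and $\langle L(X),X\rangle=0$;
- a **Z**-*transformation* if $\langle L(X),Y\rangle\le0$ for all $(X,Y)\in\mathcal C$.

Monotone transformations are copositive plus, and copositive ones belong to $\mathbf G(D)$ for every $D\succ0$. If $L\in\mathbf Z$ and $X\in\mathcal S(L,Q)$, then $\|Y\|^2\le\langle Q,Y\rangle$, so

$$\|Y\|\le\|Q\|.\tag{4.1}$$

The use of an auxiliary element below $V$ in the next definition is modelled on the matrix classes of Eaves [3] and García [6].

**Definition 4.1.** Let $V\in\mathcal S_0\setminus\{0\}$.

- A *certificate at $V$* is a nonzero $Z\in\mathbb S$ with $0\preceq Z\preceq V$ such that $L^\top(Z)$ dominates $(V,L(V))$.
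- $L$ is a *♭-transformation* if every $V\in\mathcal S_0\setminus\{0\}$ is a certificate at itself.
- $L$ is *tame at $V$* if $\langle Q,V\rangle\le0$ whenever $V$ is an escape direction at $Q$.

**Remark 4.2.** For $p=1$, the ♭-property is (1.1), because $\langle(L^\top-L)(V),V\rangle=0$ always holds. It implies # in this case.

For an LCP, # implies ♭. Indeed, let $v$ be in the kernel, $u=Mv$ and $w=M^\top v$. Then $u+w\ge0$ and $v^\top(u+w)=0$. So $w_i=u_i=0$ if $v_i>0$, and $w_i\ge0$ if $v_i=u_i=0$. Definition 3.1 imposes nothing on $w_i$ if $u_i>0$.

Suppose that $Z$ is a certificate at $V$, that $X^k\in\mathcal S(L,Q^k)$, and that $X^k\to V$ and $Q^k\to0$. Then $Y^k\to L(V)$, and Lemma 3.2 gives, for large $k$,

$$\langle Q^k,Z\rangle=\langle Y^k,Z\rangle-\langle X^k,L^\top(Z)\rangle\le\langle Y^k,V\rangle-\langle X^k,L^\top(Z)\rangle\le0.\tag{4.2}$$

**Proposition 4.3.** *$L$ is tame at $V\in\mathcal S_0\setminus\{0\}$ if any of the following holds.*

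**(a):** *$\langle L(X),X\rangle\ge0$ for all $X\in K$ near $V$.*

**(b):** *$V$ is a certificate at itself.*

**(c):** *$L\in\#$, and there are $\kappa>0$ and $\rho>1/2$ such that $\operatorname{dist}(X,\mathcal S_0)\le\kappa\|Q\|^\rho$ whenever $X\in\mathcal S(L,Q)$ and $(X,Q)$ is near $(V,0)$.*

**(d):** *$L\in\#$, and $\Gamma_V(H)>0$ for every nonzero critical $H$ at $V$.*

**(e):** *$L\in\#\cap\mathbf Z$.*

**(f):** *$p=1$ and $L(X)=\operatorname{Diag}(M\operatorname{diag}X)$, where $M$ has the #-property for the LCP.*

*Proof.* Suppose that $L$ is not tame at $V$. Divide the sequences in the definition of an escape direction by $\sigma_k$. This gives $X^k\in\mathcal S(L,Q^k)$ with $X^k\to V$ and $0\ne Q^k\to0$, and a number $\eta>0$ such that, for large $k$,

$$\langle Q^k,V\rangle\ge\eta\|Q^k\|,\qquad-\langle L(X^k),X^k\rangle=\langle Q^k,X^k\rangle\ge\eta\|Q^k\|.\tag{4.3}$$

We derive a contradiction in each case.

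(a), (b): Condition (a) contradicts the second inequality. Condition (b) contradicts the first, by (4.2).

(c), (d): Put $t_k=\operatorname{dist}(X^k,\mathcal S_0)$. Lemma 3.3(a) gives $0<\eta\|Q^k\|\le\|L\|t_k^2$. In case (c) the right side is $O(\|Q^k\|^{2\rho})=o(\|Q^k\|)$, which is impossible. In case (d), Lemma 3.3(b) and (4.3) produce a nonzero critical $H$ with $\Gamma_V(H)\le0$.

(e): By (4.1), $L(V)=0$, so $L^\top(V)\in K$. Using (4.1) again,

$$\langle Q^k,V\rangle\le\langle Y^k,V\rangle=\langle Y^k,V-X^k\rangle=o(\|Q^k\|),$$

contrary to (4.3).

(f): Drop the index $k$, and put $x=\operatorname{diag}X$, $y=Mx$ and $m_i=\min(x_i,y_i)$. From $Y_{ii}\ge0$ we get $m_i\ge-\|Q\|$. From $(XY)_{ii}=0$ and $X^2\preceq\|X\|X$ we get

$$x_iy_i=-(XQ)_{ii}\le(x_i\|X\|)^{1/2}\|Q\|.$$

If $m_i>0$, it follows that $m_i^{3/2}\le x_i^{1/2}y_i\le\|X\|^{1/2}\|Q\|$. Thus $\|\min(x,Mx)\|=O(\|Q\|^{2/3})$. Proposition 2.1(d) and Lemma 3.3(a), applied to the LCP, yield

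$$-\langle L(X),X\rangle=-x^\top Mx\le O(\|Q\|^{4/3}),$$

contrary to (4.3). ∎

The following family will show that these conditions are sharp.

**Lemma 4.4.** *For $\beta,\gamma\ge0$ and $\omega\in\mathbb R$, define on $S^2$*

$$L_{\beta,\gamma,\omega}(X)=\begin{pmatrix}2\beta X_{12}+\omega X_{22}&X_{22}-\gamma X_{12}\\X_{22}-\gamma X_{12}&\gamma X_{11}-X_{12}+X_{22}\end{pmatrix}.$$

**(a):** *$L=L_{\beta,\gamma,\omega}$ belongs to $\mathbf G(I)$ and has kernel $\mathbb R_+E_{11}$. Moreover, $L(E_{11})=\gamma E_{22}$ and $L^\top(E_{11})=\beta(E_{12}+E_{21})+\omega E_{22}$.*

**(b):** *If $\omega\le\gamma$, then $\mathcal S(L,Q)=\emptyset$ whenever $Q_{12}\ge Q_{11}>0$, $Q_{22}\ge0$ and $\det Q<0$.*

*Proof.* Every solution satisfies

$$0=(YX)_{22}=\gamma\det X+X_{22}^2+Q_{12}X_{12}+Q_{22}X_{22}.\tag{4.4}$$

(a): The two formulas follow from the definition, and they show that $E_{11}\in\mathcal S_0$. For $Q=\tau I$ with $\tau\ge0$, (4.4) gives $X_{22}=0$. Then $X=X_{11}E_{11}$ and $\tau X_{11}=0$.

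(b): Let $X$ be a solution. By (4.4), $X_{12}\le0$, so $Y_{12}>0$ and $X$ is singular. Also $X\ne0$, because $Q\notin K$. Write $X=xx^\top$, $s=x_2^2$ and $\delta=\gamma-\omega\ge0$. The equation $Yx=0$ reads

$$\begin{pmatrix}Q_{11}-\delta s&Q_{12}+s+2\beta x_1^2\\Q_{12}&Q_{22}+s\end{pmatrix}x=0.\tag{4.5}$$

The determinant of this matrix is

$$\det Q-s(Q_{12}-Q_{11})-\delta s(Q_{22}+s)-2\beta x_1^2Q_{12}<0,$$

which contradicts $x\ne0$. ∎

For $\beta=0$ and $|\omega|\le\gamma$ we have $L\in\mathbf G(I)\cap\#$, and the problem is unsolvable on a nonempty open subset of $\mathcal S_0^+$. The example in the introduction is $L_{0,0,0}$.

## 5. MAIN RESULTS

### 5.1. Existence results

**Theorem 5.1.** *Let $L\in\mathbf G(D)$, and suppose that a certificate $Z_V$ is given at each $V\in\mathcal S_0\setminus\{0\}$. There is $c>0$, independent of $Q$, with the following properties.*

**(a):** *If $\langle Q,Z_V\rangle\ge0$ for all $V$, then $\mathcal S(L,Q)$ contains an $X$ with $\|X\|\le c\|Q\|$.*

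**(b):** *If $\langle Q,Z_V\rangle>0$ for all $V$, then $\mathcal S(L,Q)$ is nonempty and compact, and all its elements satisfy $\|X\|\le c\|Q\|$.*

*In particular, if $L\in\mathbf G(D)$ is a ♭-transformation, then (a) applies to every $Q\in\mathcal S_0^+$ and (b) to every $Q\in\operatorname{int}\mathcal S_0^+$.*

*Proof.* (b): Let $\Omega$ be the set of matrices $Q$ satisfying the hypothesis. It is convex, invariant under positive scaling, and contains $D$.

If no bound $\|X\|\le c\|Q\|$ held on $\Omega$, scaling would give $Q^k\in\Omega$ and $X^k\in\mathcal S(L,Q^k)$ with $\|X^k\|=1$ and $Q^k\to0$. Along a subsequence, $X^k\to V\in\mathcal S_0\setminus\{0\}$. Then (4.2) gives $\langle Q^k,Z_V\rangle\le0$ for large $k$, contrary to $Q^k\in\Omega$.

So the bound holds. The solution sets are therefore uniformly bounded on $[Q,D]\subseteq\Omega$, and Lemma 2.2 applies.

(a): For $\varepsilon>0$ we have $Q+\varepsilon D\in\Omega$. Choose a solution for each such matrix, and take a cluster point as $\varepsilon\downarrow0$. ∎

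For interior $Q$ we can allow many more transformations.

**Theorem 5.2.** *Let $L\in\mathbf G(D)$. Suppose that each $V\in\mathcal S_0\setminus\{0\}$ satisfies one of the conditions (a)–(f) of Proposition 4.3, which may depend on $V$. Then $\mathcal S(L,Q)$ is nonempty and compact for every $Q\in\operatorname{int}\mathcal S_0^+$. These sets are uniformly bounded for $Q$ in a compact subset of $\operatorname{int}\mathcal S_0^+$.*

*Proof.* If the last assertion failed, there would be an escape direction $V$ at some $Q\in\operatorname{int}\mathcal S_0^+$. Proposition 4.3 gives $\langle Q,V\rangle\le0$, contrary to Proposition 2.1(b). Since $\operatorname{int}\mathcal S_0^+$ is convex and contains $D$, Lemma 2.2 completes the proof. ∎

**Remark 5.3.** In both theorems the bounds were obtained without García's condition, which was used only through $\deg(L,D)\ne0$. It can therefore be replaced by this weaker assumption. With $\mathcal S_0=\{0\}$ we recover the existence theorem for $\mathbf R_0$-transformations of nonzero degree. Proposition 4.3(a) recovers the copositive theorem, and Remark 4.2 recovers Theorem 1.1.

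**Example 5.4.** (1) Let $L=L_{0,\gamma,\omega}$ with $0<\omega-\gamma<1/4$. It satisfies (1.1), so its problem is solvable whenever $Q_{11}\ge0$. It is not in $\mathbf R_0$. It is not copositive either, since $x=(1,-1/2)^\top$ gives $\langle L(xx^\top),xx^\top\rangle=\frac14(\omega-\gamma-\frac14)<0$.

(2) Let $L\in\mathbf Z$ act on $S^n$, with $\ker L=\mathbb RV$ and $L^\top(Z)=0$ for some $V,Z\succ0$. By (4.1) the kernel is $\mathbb R_+V$, and a small multiple of $Z$ is a certificate at $V$.

To check García's condition, let $X\in\mathcal S(L,I)$. Applying the **Z**-property to $(X,yy^\top)$, for each eigenvector $y$ of $Y$ with positive eigenvalue, gives $Y\preceq I$. Thus $L(X)\preceq0$. As $\langle L(X),Z\rangle=0$, we get $L(X)=0$, $Y=I$ and $X=0$.

Hence the problem is solvable whenever $\langle Q,Z\rangle\ge0$. Here $L\notin\#$ unless $V$ and $Z$ are proportional. An instance with $L\notin\#$ is $L(X)=AX+XA^\top$ with $A=2E_{12}-E_{21}$, $V=\operatorname{Diag}(2,1)$ and $Z=\operatorname{Diag}(1,2)$.

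### 5.2. Optimality results

From now on $p=1$. Like the #-property, condition (1.1) involves only the triple $(V,L(V),L^\top(V))$. We show that it is the best condition of this form.

**Theorem 5.5.** *Let $(V,U)\in\mathcal C$ with $V\ne0$, and let $W\in S^n$ satisfy $\langle W,V\rangle=0$. Let $\mathcal G$ be the set of García transformations on $S^n$ with kernel $\mathbb R_+V$, $L(V)=U$ and $L^\top(V)=W$. The following are equivalent.*

**(a):** *$W-U\succeq0$ and $V+W-U\succ0$.*

**(b):** *$\mathcal S(L,Q)\ne\emptyset$ for all $L\in\mathcal G$ and all $Q$ with $\langle Q,V\rangle\ge0$.*

**(c):** *$\mathcal S(L,Q)\ne\emptyset$ for all $L\in\mathcal G$ and all $Q$ with $\langle Q,V\rangle>0$.*

*Proof.* Theorem 5.1 gives (a)⇒(b), and (b)⇒(c) is trivial. Assume that (a) fails, and let $r=\operatorname{rank}V$. We construct $L$ and $Q$ violating (c).

*Step 1: normalization.* By Proposition 2.1(c), we may replace the triple by $(g^{-1}Vg^{-\top},g^\top Ug,g^\top Wg)$, where the columns $g_1,\dots,g_n$ of $g$ form any basis.

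If $r=n$, then $U=0$ and $W\ne0$. We may assume that $V=I$ and that $W$ is diagonal with $W_{11}>0>W_{22}$.

If $r<n$, there is $z\notin\operatorname{range}V$ with $z^\top(W-U)z\le0$. Otherwise $W-U$ would be positive semidefinite by continuity, and positive definite on $\ker V$, which gives (a).

Write $V=\sum_{i\le r}g_ig_i^\top$. Since $\sum_{i\le r}g_i^\top Wg_i=0$, we may assume that $g_1^\top Wg_1\ge0$. Changing the sign of $g_1$ if necessary, we also have $g_1^\top Wz\ge0$. Put $g_n=z$. As $U\succeq0$ vanishes on $\operatorname{range}V$, these vectors extend to a basis that is orthogonal for the form $U$.

In both cases we now have

$$V=I_r\oplus0,\qquad U=\operatorname{Diag}(u),\qquad u_1=\dots=u_r=0,\qquad W_{11}\ge0,\qquad\sum_{i\le r}W_{ii}=0.$$

If $r<n$, we also have $W_{1n}\ge0$ and $W_{nn}\le u_n$.

*Step 2: the transformation.* Put

$$L_0(X)=X_{11}U+(X-X_{11}V)+\big(\langle W,X\rangle-\langle V,X-X_{11}V\rangle\big)E_{11}.$$

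Let $L=L_0$ if $r=n$. If $r<n$, let

$$L(X)=L_0(X)+\big(X_{nn}-(1+u_n)X_{1n}\big)(E_{1n}+E_{n1})-X_{1n}E_{nn}.$$

In both cases $L(V)=U$ and $\langle L(X),V\rangle=\langle W,X\rangle$, so $L^\top(V)=W$.

The matrix $L(X)-X$ is diagonal, except for the positions $(1,n)$ and $(n,1)$ when $r<n$. Every $Q$ used below has this pattern. By Proposition 2.1(a), so do $X$ and $Y$ for every solution. Complementarity therefore holds separately in each diagonal block of the pattern. Note that

$$Y_{ii}=X_{ii}-X_{11}+Q_{ii}\quad(2\le i\le r),\qquad Y_{ii}=X_{ii}+u_iX_{11}+Q_{ii}\quad(r<i<n).\tag{5.1}$$

*Step 3: $L\in\mathcal G$.* Let $X\in\mathcal S(L,\tau I)$ with $\tau\ge0$. By (5.1), $X_{ii}=0$ for $r<i<n$. If $r<n$, then

$$0=(YX)_{nn}=u_n(X_{11}X_{nn}-X_{1n}^2)+X_{nn}^2+\tau X_{nn},$$

so $X_{nn}=X_{1n}=0$. For $2\le i\le r$, (5.1) gives $X_{ii}=X_{11}-m$, where $m=\min(X_{11},\tau)$. Consequently

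$$Y_{11}=\tau+(W_{11}+r-1)m.$$

If $\tau>0$, then $Y_{11}>0$, so $X_{11}=0$ and $X=0$. If $\tau=0$, then $X=X_{11}V$. Thus $L\in\mathbf G(I)$ and its kernel is $\mathbb R_+V$.

*Step 4: an unsolvable problem.* If $r=n$, take $Q=(1-W_{22}/2)E_{11}-E_{22}$. Then $\langle Q,V\rangle=-W_{22}/2>0$. By (5.1), a solution has $X_{22}=X_{11}+1$ and $X_{ii}=X_{11}$ for $i>2$. This gives $Y_{11}=W_{22}/2<0$, which is impossible.

If $r<n$, take $Q=E_{11}+E_{1n}+E_{n1}$. Then $\langle Q,V\rangle=1$. By (5.1), a solution has $X_{ii}=X_{11}$ for $i\le r$ and $X_{ii}=0$ for $r<i<n$. Hence

$$L(X)_{11}=2W_{1n}X_{1n}+W_{nn}X_{nn}.$$

The submatrix of $X$ with indices $\{1,n\}$ therefore solves the problem for $L_{W_{1n},u_n,W_{nn}}$ with constant term $\begin{pmatrix}1&1\\1&0\end{pmatrix}$. This contradicts Lemma 4.4(b). ∎

**Remark 5.6.** (1) The choice $V=E_{11}$, $U=W=0$ shows that both parts of [12, Theorem 5.1] fail for every $n\ge2$.

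(2) Theorem 5.2 becomes false if $\rho=1/2$ is allowed in Proposition 4.3(c). Take $L=L_{0,1,0}\in\mathbf G(I)\cap\#$. If $(X,Q)$ is near $(E_{11},0)$ and $X\in\mathcal S(L,Q)$, then $Y\ne0$, so $X=xx^\top$. Equation (4.5) becomes

$$x_2^2\begin{pmatrix}-1&1\\0&1\end{pmatrix}x=-Qx.$$

Hence $x_2^2=O(\|Q\|)$ and $\operatorname{dist}(X,\mathcal S_0)=O(\|Q\|^{1/2})$. Yet existence fails, by Lemma 4.4(b).

(3) The strict inequality in Proposition 4.3(d) is needed too. For $L_{0,1,1}$, the critical matrices at $E_{11}$ are the multiples of $E_{12}+E_{21}$, and $\Gamma_{E_{11}}$ vanishes on them. Lemma 4.4(b) applies again.

### 5.3. Copositive plus transformations

For a copositive plus $L$ and $V\in\mathcal S_0$ we have $(L^\top-L)(V)=-2L(V)$. So (1.1) fails at every singular nonzero $V$. For this class we determine directly when the whole of $\mathcal S_0^+$ is solvable.

We need a lemma on subspaces. Its hypothesis is a dual form of the tangent condition in Pataki's description of well behaved semidefinite systems [15, Theorem 3]. The comparison of a sphere with a projective space at the end of the proof follows an idea of Barvinok [1].

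**Lemma 5.7.** *Let $\mathcal M\subseteq S^n$ be a subspace containing some $C\succ0$. Assume that*

**(T)** *if $V\in\mathcal M\cap K$ has range $R$, then every $H\in S^n$ with $H|_{R^\perp}=0$ lies in $\mathcal M+S^R$.*

*Then $\mathcal M=\{X:X|_F\in\mathbb R\,C|_F\}$ for some nonzero subspace $F\subseteq\mathbb R^n$.*

*Proof.* We use induction on $n$. The case $n=1$ is trivial, so let $n\ge2$. We begin with two observations about a matrix $V\in\mathcal M\cap K$ with range $R$.

First, positive semidefinite elements of $\mathcal M|_{R^\perp}$ can be lifted. Let $X\in\mathcal M$, and suppose that $X|_{R^\perp}\succeq0$ has range $R'$. By (T), we can remove the off-diagonal blocks of $X$ relative to $R\oplus R^\perp$, staying in $\mathcal M$ and keeping $X|_{R^\perp}$ fixed. Adding a large multiple of $V$ gives an element of $\mathcal M\cap K$ with range $R\oplus R'$.

Second, the spaces $\mathcal M\cap S^R$ and $\mathcal M|_{R^\perp}$ satisfy the hypotheses of the lemma on $R$ and $R^\perp$, respectively. For the former this follows directly from (T). For the latter, apply (T) to a lift and restrict to $R^\perp$.

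Suppose now that $\mathcal M$ contains a matrix of rank one, with range $R$. By (T), $\mathcal M$ contains every $H$ with $H|_{R^\perp}=0$. Induction applied to $\mathcal M|_{R^\perp}$ gives the result.

Suppose instead that $\mathcal M$ contains no matrix of rank one. We claim that $\dim\mathcal M=1$, so that $F=\mathbb R^n$ works. Assume that $\dim\mathcal M\ge2$. Let $\Sigma$ be the set of singular matrices of trace one in $\mathcal M\cap K$. It is the relative boundary of a compact convex set of dimension $\dim\mathcal M-1$. Thus it is homeomorphic to a sphere of dimension $\dim\mathcal M-2$.

Let $V\in\Sigma$ have range $R$ and rank $r$. Apply the induction hypothesis to $\mathcal M\cap S^R$. The resulting subspace $F$ equals $R$, since otherwise $\mathcal M$ would contain a matrix of rank one. Hence

$$\mathcal M\cap S^R=\mathbb RV.\tag{5.2}$$

Also $\dim\mathcal M|_{R^\perp}=1$. Otherwise this space would contain a nonzero singular positive semidefinite matrix. Its lift would be singular, with range strictly containing $R$, and would violate (5.2) after normalization. These two facts and (T) give

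$$\dim\mathcal M=2+r(n-r).\tag{5.3}$$

By (T), there is $H\in\mathcal M$ with $H|_{R^\perp}=0$ whose off-diagonal block has rank one. For small $\varepsilon>0$, a Schur complement shows that $V+\varepsilon H$ has exactly one negative eigenvalue. So does $C^{-1/2}(V+\varepsilon H)C^{-1/2}$; call that eigenvalue $-\lambda$. Then $V+\varepsilon H+\lambda C\in\mathcal M\cap K$ has rank $n-1$. By (5.3), $\dim\mathcal M=n+1$.

Using (5.3) again, every element of $\Sigma$ has rank $1$ or $n-1$. Rank one is excluded, so all have rank $n-1\ge2$. The map $V\mapsto\ker V$ is therefore continuous on $\Sigma$, and it is injective by (5.2). It sends a sphere of dimension $n-1$ into $\mathbb{RP}^{n-1}$. By invariance of domain and compactness it is a homeomorphism. This is impossible, because for $n\ge3$ only the sphere is simply connected. ∎

**Theorem 5.8.** *Let $L$ be copositive plus on $S^n$. The following are equivalent.*

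**(a):** *$\mathcal S(L,Q)\ne\emptyset$ for every $Q\in\mathcal S_0^+$.*

**(b):** *The set $\{Q:\mathcal S(L,Q)\ne\emptyset\}$ is closed.*

**(c):** *Either $L\in\mathbf R_0$, or $L$ is monotone and $\ker L=\{X:X|_F\in\mathbb R\,C|_F\}$ for some nonzero subspace $F$ and some $C\succ0$.*

*Proof.* The kernel $\mathcal S_0=\{V\in K:L(V)\in K,\ (L+L^\top)(V)=0\}$ is convex. For $X\in\mathcal S(L,Q)$ and $V\in\mathcal S_0$,

$$\langle Q,V\rangle=\langle Y,V\rangle+\langle X,L(V)\rangle,\tag{5.4}$$

and both terms on the right are nonnegative.

(a)⇔(b): By (5.4) and Theorem 5.2, the set in (b) lies between $\operatorname{int}\mathcal S_0^+$ and $\mathcal S_0^+$. Its closure is therefore $\mathcal S_0^+$.

(a)⇒(c): Assume that $\mathcal M:=\operatorname{span}\mathcal S_0$ has dimension $d\ge1$. If $Q\in\mathcal M^\perp$ and $X\in\mathcal S(L,Q)$, both terms in (5.4) vanish. Hence $X+\mathcal S_0\subseteq\mathcal S(L,Q)$. Consider the semialgebraic set

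$$\mathcal B=\{(X,Y)\in\mathcal C:Y\ne0,\ Y-L(X)\in\mathcal M^\perp\}.$$

It is invariant under adding $(V,L(V))$ with $V\in\mathcal S_0$. So the nonempty fibres of $(X,Y)\mapsto Y-L(X)$ on $\mathcal B$ have dimension at least $d$.

Fix a nonzero vector $v$ in the range of an element of $\mathcal S_0$. For $(X,Y)\in\mathcal B$ we have $Yv=0$. With $G=X-Y$, it follows that $YG^jv=(-1)^jY^{j+1}v=0$ for all $j$. As $Y\ne0$,

$$\det(v,Gv,\dots,G^{n-1}v)=0.$$

This polynomial in $G$ is not identically zero: consider a matrix with distinct eigenvalues and no eigenvector orthogonal to $v$. Since $(X,Y)\mapsto G$ is injective on $\mathcal C$, we get $\dim\mathcal B<\dim S^n$. By Proposition 2.1(e), the image of $\mathcal B$ has dimension less than $\dim\mathcal M^\perp$.

Thus, for $Q$ in a dense subset of $\mathcal M^\perp$, every solution has $Y=0$. Such a solution $X$ exists by (a), and $X+V$ is another one for each $V\in\mathcal S_0$. Hence $L$ vanishes on $\mathcal M$, and so does $L^\top$. It follows that $L(S^n)\subseteq\mathcal M^\perp$.

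The convex cone $L(K)$ is dense in $\mathcal M^\perp$, so $L(K)=L(S^n)=\mathcal M^\perp$. Counting dimensions, $\ker L=\mathcal M$. Choose $X_0\in K$ with $L(X_0)=-L(I)$. Then $C=X_0+I$ is a positive definite element of $\mathcal M$. For every $X\in S^n$ and large $t$,

$$\langle L(X),X\rangle=\langle L(X+tC),X+tC\rangle\ge0,$$

so $L$ is monotone.

By Lemma 5.7, it remains to check (T). Let $V$, $R$ and $H$ be as in (T), and let $P$ be the orthogonal projector onto $R^\perp$. For $\varepsilon>0$, the matrix $\varepsilon P-L(H)$ lies in $\mathcal S_0^+$. Let $X$ be a solution for it, so that $Y=\varepsilon P+L(X-H)$.

We have $\langle Y,V\rangle=0$, so $Y\in S^{R^\perp}$ and $\langle Y,H\rangle=\langle P,H\rangle=0$. Monotonicity gives

$$0\le\langle Y-\varepsilon P,X-H\rangle=-\varepsilon\langle P,X\rangle,$$

so $X\in S^R$. Moreover $\langle Y,C\rangle=\varepsilon\langle P,C\rangle$, so $Y\to0$ and $L(X)\to L(H)$ as $\varepsilon\downarrow0$. Therefore $L(H)\in L(S^R)$, which is (T).

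(c)⇒(a): If $L\in\mathbf R_0$, apply Theorem 5.2. Otherwise monotonicity gives $\ker L=\ker L^\top$. Relative to $F\oplus F^\perp$ we can thus write $L(X)=L'(X_{11})\oplus0$. Here $L'$ is monotone, with null space spanned by $C':=C|_F$ and range $\{C'\}^\perp$. The kernel of the problem for $L'$ is then $\mathbb R_+C'$.

Let $Q\in\mathcal S_0^+$. For a matrix $T$ of suitable size, put $J_T=\begin{pmatrix}I\\T\end{pmatrix}$. The cone $\mathcal S_0$ contains all matrices $0\oplus P$ with $P\succeq0$ and all matrices $J_TC'J_T^\top$. Hence $Q_{22}\succeq0$, and the convex quadratic function $T\mapsto\langle C',J_T^\top QJ_T\rangle$ is nonnegative. It attains its minimum at some $T$ with $Q_{21}=-Q_{22}T$. For this $T$, the matrix $Q'=Q_{11}-T^\top Q_{22}T$ satisfies $\langle Q',C'\rangle\ge0$, and

$$Q=(Q'\oplus0)+\begin{pmatrix}-T^\top\\I\end{pmatrix}Q_{22}\begin{pmatrix}-T&I\end{pmatrix}.\tag{5.5}$$

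There exists $X'\in\mathcal S(L',Q')$. If $\langle Q',C'\rangle>0$, this follows from Theorem 5.2. If $\langle Q',C'\rangle=0$, solve $L'(X')=-Q'$ and add a large multiple of $C'$. By (5.5), $J_TX'J_T^\top\in\mathcal S(L,Q)$. ∎

## REFERENCES

[1] BARVINOK A., A remark on the rank of positive semidefinite matrices subject to affine constraints, *Discrete Comput. Geom.*, **25** (2001), 23–31.

[2] BOCHNAK J., COSTE M., ROY M.-F., *Real Algebraic Geometry*, Springer, Berlin (1998).

[3] EAVES B.C., The linear complementarity problem, *Management Sci.*, **17** (1971), 612–634.

[4] FACCHINEI F., PANG J.-S., *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Vol. I, Springer, New York (2003).

[5] FLORES-BAZÁN F., LÓPEZ R., The linear complementarity problem under asymptotic analysis, *Math. Oper. Res.*, **30** (2005), 73–90.

[6] GARCÍA C.B., Some classes of matrices in linear complementarity theory, *Math. Program.*, **5** (1973), 299–310.

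[7] GOWDA M.S., PANG J.-S., The basic theorem of complementarity revisited, *Math. Program.*, **58** (1993), 161–177.

[8] GOWDA M.S., SEIDMAN T.I., Generalized linear complementarity problems, *Math. Program.*, **46** (1990), 329–340.

[9] GOWDA M.S., SONG Y., On semidefinite linear complementarity problems, *Math. Program.*, **88** (2000), 575–587.

[10] GOWDA M.S., SOSSA D., Weakly homogeneous variational inequalities and solvability of nonlinear equations over cones, *Math. Program.*, **177** (2019), 149–171.

[11] KARAMARDIAN S., An existence theorem for the complementarity problem, *J. Optim. Theory Appl.*, **19** (1976), 227–232.

[12] LÓPEZ J., LÓPEZ R., RAMÍREZ H., Existence and stability results based on asymptotic analysis for semidefinite linear complementarity problems, preprint, Optimization Online (2012).

[13] LÓPEZ J., LÓPEZ R., RAMÍREZ H., Linear complementarity problems over symmetric cones: characterization of $\mathbf Q_b$-transformations and existence results, *J. Optim. Theory Appl.*, **159** (2013), 741–768.

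[14] MA X.X., ZHENG M.M., HUANG Z.H., A note on the nonemptiness and compactness of solution sets of weakly homogeneous variational inequalities, *SIAM J. Optim.*, **30** (2020), 132–148.

[15] PATAKI G., Bad semidefinite programs: they all look the same, *SIAM J. Optim.*, **27** (2017), 146–172.

[16] ROBINSON S.M., Some continuity properties of polyhedral multifunctions, *Math. Program. Study*, **14** (1981), 206–214.

[17] SHAPIRO A., First and second order analysis of nonlinear semidefinite programs, *Math. Program.*, **77** (1997), 301–320.

[18] SIVAKUMAR K.C., A complementarity property of rank-one multiplicative maps, arXiv:2609.37197 (2026).
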